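# MINIMUM DISPARITY ESTIMATION IN CONTINUOUS EXPONENTIAL FAMILIES: TRANSPARENT KERNELS, INFINITE DIVISIBILITY AND FULL EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu and Lindsay proved that minimum disparity estimators with a fixed bandwidth are fully efficient when the kernel is transparent, and asked which models have such kernels. The question is answered here for three classes of continuous exponential families, and for Markov kernels whose bandwidth vanishes in the sense of a Lindeberg-type condition. A one-parameter family has such transparent kernels if and only if its canonical statistic is infinitely divisible. The same is true of a multiparameter family which has full convex support and does not split into independent parts. Among multiparameter families supported on a nonperiodic analytic curve, only the normal family has them. The obstruction is then removed by letting the kernel act on a fixed number of observations at a time. Suppose that some convolution power of the canonical statistic has a bounded density at the true parameter. With an explicit kernel of this kind, the global minimizer of the Hellinger distance, or of any regular disparity, is within $O_p(n^{-1+\epsilon})$ of the maximum likelihood estimator. This holds in every dimension and in all smooth identifiable subfamilies.

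*Key words and phrases:* Disparity, Hellinger distance, efficiency, transparent kernels, exponential families, infinite divisibility, thinning.

## 1. Introduction and overview

Beran (1977) discovered that an estimator minimizing the Hellinger distance can be both robust and first order efficient. The method was carried to multivariate data by Tamura and Boos (1986), to counts by Simpson (1987), and to general disparities by Lindsay (1994). In continuous models, efficiency is usually obtained by sending a bandwidth to zero at a controlled rate; see Park and Basu (2004), Hooker (2016) and Kuchibhotla and Basu (2017).

Basu and Lindsay (1994), cited below as BL, smooth the model together with the data and keep the bandwidth fixed. Their main result (Theorem 6.1 and Corollary 6.2) states that the minimum disparity estimators (*MDE*s) are asymptotically normal, and are fully efficient if the kernel is *transparent*. They proposed transparent kernels for the normal, Poisson and gamma models, and left open which other models have one. Seo and Lindsay (2013) proved universal consistency of the likelihood version and showed that its efficiency can be high. Ghosh and Basu (2017) and Roy *et al.* (2026) extended the limit theory to wider classes of divergences. Ghosh and Basu note that examples of transparent kernels are few, and Al Mohamad (2016) points out the lack of a general method of finding them.

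This paper improves the efficiency result of BL for continuous exponential families in two ways.

- We determine how far its hypothesis can be met with small bandwidths (Theorem 5.1). For one parameter, transparent kernels of vanishing bandwidth exist exactly when the canonical statistic is infinitely divisible. Two classes of multiparameter families are also settled. In particular, the two-parameter gamma, beta, inverse Gaussian and von Mises models have no such kernels. The kernels are not assumed to be convolutions or to have any other special form.
- We obtain full efficiency with fixed smoothing without assuming that a transparent kernel exists (Theorem 6.1). The kernel acts on blocks of a fixed size, and the only condition on the family is that some convolution power of the canonical statistic has a bounded density. The result covers smooth identifiable curved families. It concerns the global minimizer rather than a suitably chosen root, and it gives the rate $n^{-1+\epsilon}$ for the distance to the maximum likelihood estimator (*MLE*). It also includes the Hellinger distance, which does not satisfy the regularity condition of BL.

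The conditional distributions that we use as kernels are known. For single observations they are the thinning operators of Joe (1996) and Jørgensen and Song (1998). Neufeld *et al.* (2023) and Dharamshi *et al.* (2023) use them as a substitute for sample splitting, and the latter characterize the natural exponential families that can be thinned additively. For blocks they are Rao–Blackwell estimates of a density, an idea going back to Kolmogorov (1950). What is new is their use in disparity estimation, and the converse part of Theorem 5.1, where no additive or independence structure is assumed. The proof of that converse produces objects resembling the characteristics of an affine Markov process (Duffie *et al.* (2003)). Its geometric steps are related to arguments of Spreij and Veerman (2012) and Krühner and Larsson (2018), although no result of that theory is used.

Section 2 sets out the notation. Section 3 constructs the kernels, and Section 4 gives a robustness bound. Section 5 contains the classification and Section 6 the asymptotic theory. Section 7 discusses invariance, computation and the limits of the results.

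## 2. Disparity measures in exponential models

The observations $X_1,\dots,X_n$ are independent with common distribution

$$M_\theta(dx)=\exp\{\theta\cdot T(x)-\kappa(\theta)\}M_0(dx),\qquad \theta\in\Theta\subset\mathbb R^p .$$

Here $\Theta$ is the interior of the set on which $\kappa$ is finite, and $0\in\Theta$. Any member of the family may be taken as $M_0$. Let $\mu$ be the law of $T$ under $M_0$, and let $\mathcal T$ be its support. Throughout, the family is assumed to be *continuous*, meaning that $\mu$ gives no mass to any affine hyperplane. For $p=1$ this says that $\mu$ has no atoms.

Put $\tau(\theta)=\nabla\kappa(\theta)$ and $\tau_0=\tau(0)$. The information $I(\theta)=\nabla^2\kappa(\theta)$ is positive definite. The letter $c$ denotes positive constants whose values may change.

A *kernel* is a Markov kernel, not depending on $\theta$, which turns $X$ into a variable $Y$ in some measurable space. Let $\nu$ be the law of $Y$ under $\theta=0$. The smoothed model has $\nu$-density

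$$m^*_\theta(y)=\exp\{\Lambda_y(\theta)-\kappa(\theta)\},\qquad \Lambda_y(\theta)=\ln E_0[e^{\theta\cdot T}\mid Y=y].$$

The three score functions of BL are

$$u=T-\tau(\theta),\qquad \tilde u=\nabla\Lambda_Y(\theta)-\tau(\theta)=E_\theta[u\mid Y],\qquad u^*=E[\tilde u\mid X].$$

The kernel is *transparent at* $\theta$ if $u^*=C(\theta)u$ almost surely for a nonsingular matrix $C(\theta)$.

Suppose that the smoothed data have a $\nu$-density $f^*$. The Pearson residual is $\delta_\theta=f^*/m^*_\theta-1$, and the *MDE* minimizes

$$\rho(\theta)=\int G(\delta_\theta)\,m^*_\theta\,d\nu .$$

We take $G$ to be convex and continuous on $[-1,\infty)$ and differentiable on $(-1,\infty)$, with $G(0)=G'(0)=0$. The residual adjustment function is $A(\delta)=(1+\delta)G'(\delta)-G(\delta)$, with $A(-1)=-G(-1)$.

DEFINITION. The disparity is *admissible* if $|A(\delta)-\delta|\le c\min(\delta^2,|\delta|)$ for all $\delta\ge-1$.

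BL normalize $A'(0)=1$ and call $A$ regular if $A'(\delta)$ and $(1+\delta)A''(\delta)$ are bounded. Every regular disparity is admissible. This includes the likelihood disparity, with $A(\delta)=\delta$, whose minimizer is called the $MLE^*$. The Hellinger distance has $A(\delta)=2(\sqrt{1+\delta}-1)$. It is admissible, but it is not regular because $A'$ is unbounded near $-1$.

## 3. Efficiency of the $MLE^*$

### 3.1 *Transparency is necessary*

Under the conditions of BL's Theorem 6.1, all the *MDE*s have at the model the asymptotic variance

$$J^{*-1}\,\mathrm{Var}_\theta(u^*)\,J^{*-1},\qquad J^*=\mathrm{Var}_\theta(\tilde u). \tag{3.1}$$

LEMMA 3.1. *Let $J^*$ be nonsingular. Then* (3.1) *equals $I(\theta)^{-1}$ if and only if the kernel is transparent at $\theta$.*

PROOF. We have $E_\theta[u^*u^T]=E_\theta[\tilde uu^T]=J^*$. Hence (3.1) minus $I(\theta)^{-1}$ is the covariance matrix of $J^{*-1}u^*-I(\theta)^{-1}u$. It vanishes exactly when $u^*=J^*I(\theta)^{-1}u$. Finally, $u^*=Cu$ forces $C=J^*I(\theta)^{-1}$. □

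### 3.2 *Splitting kernels*

Call $t>0$ a *power* if $t\kappa$ is the cumulant function on $\Theta$ of a probability law $\mu^t$. Write $\mu^t_\theta$ for the exponential tilt of $\mu^t$ by $\theta$. Every positive integer is a power. If $\mu$ is infinitely divisible, so is every positive number.

Let $b\ge1$ be an integer, and let $t$ and $b-t$ be powers. Take independent variables $Y\sim\mu^t_\theta$ and $Y'\sim\mu^{b-t}_\theta$. Their sum $S$ has the law of $T(X_1)+\dots+T(X_b)$. It is sufficient for $\theta$ in the experiment $(Y,Y')$, so the conditional law $K(s,\cdot)$ of $Y$ given $S=s$ does not involve $\theta$. We call $K$ the $(b,t)$ *splitting kernel*. The smoothed data and smoothed model are

$$F^*=\binom nb^{-1}\sum_{i_1<\dots<i_b}K\big(T(X_{i_1})+\dots+T(X_{i_b}),\cdot\big),\qquad m^*_\theta(y)=e^{\theta\cdot y-t\kappa(\theta)},$$

where now $\nu=\mu^t$. For $b=1$ this is a kernel in the sense of Section 2. The choice $t=1$, $b\ge2$ is available in every family, and it leaves the law of $T$ unchanged.

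LEMMA 3.2. *Let $\bar T=n^{-1}\sum T(X_i)$. Almost surely under the model,*

$$\int y\,dF^*=t\bar T,\qquad \int\ln m^*_\theta\,dF^*=t\{\theta\cdot\bar T-\kappa(\theta)\}.$$

*Thus the $MLE^*$ is the MLE in the family and in all its subfamilies. If $b=1$, the kernel is transparent at every $\theta$, and $\mathrm{Var}_\theta(T\mid Y)=(1-t)I(\theta)$.*

PROOF. For $\theta\in\Theta$,

$$E_0[Ye^{\theta\cdot S}]=t\tau(\theta)e^{b\kappa(\theta)}=(t/b)E_0[Se^{\theta\cdot S}].$$

By uniqueness of Laplace transforms, $E[Y\mid S]=tS/b$. This gives both identities. If $b=1$, then $\tilde u=Y-t\tau(\theta)$, so $u^*=tu$. Moreover $T-Y$ is independent of $Y$ and has law $\mu_\theta^{1-t}$. □

The other disparities require $F^*$ to have a density. Suppose that $\mu_\theta^{b-t}$ has a Lebesgue density $g_\theta$. Then $S$ has the density $\pi_\theta(s)=\int g_\theta(s-y)\mu^t_\theta(dy)$, and $K(s,\cdot)$ has the $\nu$-density

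$$k(y;s)=g_0(s-y)/\pi_0(s).$$

We set $k=1$ when $\pi_0(s)$ is zero or infinite. Cancelling the exponential factors gives, almost everywhere,

$$k(y;s)/m^*_\theta(y)=g_\theta(s-y)/\pi_\theta(s). \tag{3.2}$$

The condition needed in Section 6 is:

**(B)** The density $g_\theta$ exists and is bounded at the true value of $\theta$.

If a sum of $j$ copies of $T$ has a bounded density, then (B) holds with $t=1$ and any $b>j$. Such a $j$ exists whenever some power of the modulus of the characteristic function of $T$ is integrable.

We also record the affinity

$$\int\sqrt{m^*_\theta m^*_{\theta'}}\,d\nu=e^{-t\Delta(\theta,\theta')},\qquad \Delta(\theta,\theta')=\frac{\kappa(\theta)+\kappa(\theta')}2-\kappa\Big(\frac{\theta+\theta'}2\Big). \tag{3.3}$$

By strict convexity of $\kappa$, the continuous function $\Delta(\theta,\cdot)$ increases strictly along every ray from $\theta$. It is therefore bounded away from zero outside each neighborhood of $\theta$.

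### 3.3 *Examples*

1. *Gamma with unknown shape.* Proposition 3.1(i) of BL proposes adding an independent gamma variable $U$ with the same scale. That kernel is not transparent. Its score $u^*(x)$ is $E\ln(x+U)$ plus a constant, which has a finite limit as $x\downarrow0$, whereas $u(x)$ is $\ln x$ plus a constant. The splitting kernel repairs the example. Here $T=\ln X$ is infinitely divisible, and for shape $\alpha$ its characteristic function has modulus $|\Gamma(\alpha+iv)|/\Gamma(\alpha)$, which decays exponentially. So for $b=1$ and every $t\in(0,1)$ the kernel is transparent and satisfies (B).

2. *Exponential.* With $(b,t)=(2,1)$ the kernel is the uniform law on $(0,X_1+X_2)$, and (B) holds.

3. *Normal in $\mathbb R^d$, with unknown mean and covariance.* A change of variables with unit Jacobian turns a sum of $j$ copies of $(X,XX^T)$ into a normal vector and an independent Wishart matrix with $j-1$ degrees of freedom. The density is bounded for $j\ge d+2$. Thus $(b,t)=(d+3,1)$ satisfies (B).

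4. *Two-parameter inverse Gaussian.* For $j$ observations, $\sum X_i$ is inverse Gaussian and $\sum X_i^{-1}-j^2/\sum X_i$ is an independent multiple of a $\chi^2_{j-1}$ variable. Thus $(b,t)=(4,1)$ satisfies (B).

5. *Two-parameter gamma.* For $j$ observations with shape $\alpha$, the sum $\sum X_i$ has a bounded density if $j\alpha\ge1$. It is independent of $\sum\ln X_i-j\ln\sum X_i$, whose characteristic function is proportional to $\Gamma(\alpha+iv)^j/\Gamma(j\alpha+ijv)$. By Stirling's formula this is $O(|v|^{-(j-1)/2})$. Thus (B) holds for $t=1$ and $b\ge1+\max(4,1/\alpha)$.

## 4. Robustness of the minimum Hellinger distance functional

Although the $MLE^*$ coincides with the *MLE*, the Hellinger functional resists contamination. Take a splitting kernel with a density $k$. For any distribution $F$ of the observations, let $f^*_F$ be the expectation of $k(\cdot\,;T(X_1)+\dots+T(X_b))$ under $F$.

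PROPOSITION 4.1. *Let $F=(1-\epsilon)M_\theta+\epsilon F_1$ with $F_1$ arbitrary. If $m^*_{\theta'}$ is at least as close as $m^*_\theta$ to $f^*_F$ in Hellinger distance, then*

$$e^{-t\Delta(\theta,\theta')}\ge2(1-\epsilon)^b-1 .$$

*If the set $\{\kappa<\infty\}$ is open and $\epsilon<1-2^{-1/b}$, all such $\theta'$ lie in a compact subset of $\Theta$ which does not depend on $F_1$.*

PROOF. We have $f^*_F\ge(1-\epsilon)^bm^*_\theta$. So in $L^2(\nu)$ the angle between $\sqrt{f^*_F}$ and $\sqrt{m^*_\theta}$ is at most $\omega=\arccos\{(1-\epsilon)^{b/2}\}$. The same bound holds for $\theta'$. By the triangle inequality for angles, (3.3) is at least $\cos2\omega$, which is the first claim.

It remains to show that $\Delta(\theta,\theta')\to\infty$ as $\theta'$ leaves the compact subsets of $\Theta$. At a finite boundary point, $\kappa(\theta')\to\infty$ by Fatou's lemma, while the midpoint term stays bounded. Now let $|\theta'|\to\infty$ and put $L=dM_{\theta'}/dM_\theta$. For $0<\eta<1$, the Cauchy–Schwarz and Markov inequalities give

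$$e^{-\Delta(\theta,\theta')}=E_\theta\sqrt L\le\sqrt\eta+\{\eta+P_\theta(\eta<L<1/\eta)\}^{1/2}.$$

The last event confines $T$ to a slab whose width tends to zero. A law which charges no hyperplane gives uniformly small mass to thin slabs. Since $\eta$ is arbitrary, the result follows. □

For $b=1$ the bound covers every contamination level below $1/2$.

## 5. Which families have transparent kernels?

This section concerns kernels acting on one observation. Some restriction is needed to exclude trivial answers. For example, the kernel which reports $X$ with probability $1/2$, and a blank otherwise, is transparent in every model but does no smoothing. BL work with kernels whose bandwidth can be made as small as one likes. The following definition expresses this without reference to the form of the kernel. Expectations without a subscript are taken under $\theta=0$.

DEFINITION. For a sequence of kernels with outputs $Y_j$, put $V_j=\operatorname{tr}\mathrm{Var}(T\mid Y_j)$ and $\varepsilon_j=EV_j$. The sequence has *vanishing bandwidth* if $\varepsilon_j>0$ and

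$$E[V_j1\{V_j>\eta\}]=o(\varepsilon_j)\qquad\text{for every }\eta>0. \tag{5.1}$$

Here $\varepsilon_j$ is the trace of $I(0)-J^*$, the information lost in passing from $X$ to $Y_j$. Condition (5.1) says that outputs which leave $T$ poorly located account for a negligible share of this loss. It holds if $\operatorname{ess\,sup}V_j\to0$, or if $EV_j^2=o(EV_j)$.

It also holds for $Y=T+hU$ as $h\to0$, when $T$ has a Lebesgue density and the independent noise $U$ has finite nonzero variance. In that case $V/h^2\le E[|U|^2\mid Y]$ is uniformly integrable. Also $EV/h^2\to\operatorname{tr}\mathrm{Var}(U)$, because $(U,Y)$ tends to $(U,T)$ in total variation.

We say that the family *has transparent kernels of vanishing bandwidth* if there is such a sequence whose members are all transparent on one neighborhood of $0$. We say that $T$ *splits* if an invertible linear map turns it into two independent subvectors.

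THEOREM 5.1. *Consider a continuous exponential family.*

(i) *Let $p=1$. The family has transparent kernels of vanishing bandwidth if and only if $\mu$ is infinitely divisible.*

(ii) *The same equivalence holds for $p\ge2$ if the convex hull of $\mathcal T$ is $\mathbb R^p$ and $T$ does not split.*

(iii) *Let $p\ge2$. Let $\mathcal T$ be a connected one-dimensional embedded real analytic submanifold of $\mathbb R^p$, and suppose that $\mathcal T+z\subset\mathcal T$ only for $z=0$. The family has transparent kernels of vanishing bandwidth if and only if $p=2$ and $T$ is an affine image of $(\xi,\xi^2)$ with $\xi$ normal.*

*In each case the kernels, when they exist, can be chosen transparent on all of $\Theta$.*

The proof rests on two lemmas, valid for every $p$. In both, a sequence of transparent kernels of vanishing bandwidth is given. Suppressing the index $j$ on random variables, put

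$$W=E[T\mid Y],\qquad Z=T-W,\qquad D_j(\theta)=\varepsilon_j^{-1}\{I_p-C_j(\theta)\},$$

where $I_p$ is the identity matrix. Thus $V=E[|Z|^2\mid Y]$.

LEMMA 5.1. *There is an $a>0$ such that*

$$\sup_j\ \varepsilon_j^{-1}E\big[|Z|^2e^{4a(|W|+|Z|)}\big]<\infty .$$

PROOF. Choose $r>0$ so that the kernels are transparent on the ball $|\theta|\le2r$ in $\Theta$. Transparency at $0$ says that $E[Z\mid X]=\varepsilon_jD_j(0)(T-\tau_0)$. Multiplying by $(T-\tau_0)^T$ and taking expectations gives $E[ZZ^T]=\varepsilon_jD_j(0)I(0)$. Hence the matrices $D_j(0)$ are bounded.

Let $|s|\le r$. By Jensen's inequality $e^{s\cdot W}$ is square integrable, so $E[Ze^{s\cdot W}]=0$. Therefore

$$E\Big[(s\cdot Z)^2\int_0^1e^{s\cdot(W+\lambda Z)}d\lambda\Big]=E[(s\cdot Z)e^{s\cdot T}]=\varepsilon_j\,s\cdot D_j(0)E[(T-\tau_0)e^{s\cdot T}]\le c\,\varepsilon_j. \tag{5.2}$$

For all vectors $v$ and $z$,

$$\int_{|s|\le r}(s\cdot z)^2e^{s\cdot v}ds\ge c|z|^2e^{r|v|/4}.$$

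For $v\neq0$ this is seen by restricting the integral to the ball of radius $r/4$ centered at $rv/(2|v|)$.

Put $M=\max(|W|,|T|)$, so that $|Z|\le2M$. On an interval of length $1/4$ at one end of $[0,1]$,

$$|W+\lambda Z|\ge M/2\ge(|W|+|Z|)/6 .$$

Integrating (5.2) over $|s|\le r$ now proves the lemma with $a=r/96$. □

LEMMA 5.2. *There are a smooth matrix function $D(\theta)$, $|\theta|<a$, and finite symmetric-matrix-valued measures $\Gamma_x$ on $\mathbb R^p$, depending affinely on $x\in\mathbb R^p$, such that*

$$\int e^{\theta\cdot z}\,\Gamma_x(dz)=\partial_\theta\{D(\theta)(\tau(\theta)-x)\}, \tag{5.3}$$

*where $\partial_\theta$ denotes the Jacobian matrix. With $\gamma_x=\operatorname{tr}\Gamma_x$, they have the following properties.*

(a) *$\Gamma_x$ is nonnegative definite for $x$ in the closed convex hull of $\mathcal T$.*

(b) *$\gamma_{\tau_0}$ is a probability measure and $\Gamma_{\tau_0}(\mathbb R^p)=D(0)I(0)$. On $\{z\ne0\}$ we have $\Gamma_{\tau_0}(dz)=zz^T|z|^{-2}\gamma_{\tau_0}(dz)$.*

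(c) *Every $\Gamma_x$ is carried by $\{z:\mathcal T+z\subset\mathcal T\}$.*

PROOF. *Step 1: an exact identity.* Let $s,\theta\in\Theta$. The difference $\Lambda_Y(\theta)-\Lambda_Y(s)$ lies between $E_s[(\theta-s)\cdot T\mid Y]$ and $E_s[e^{(\theta-s)\cdot T}\mid Y]$, so it is integrable under $s$. By convexity the partial derivatives of $\Lambda_Y$ lie between difference quotients, so $\nabla\Lambda_Y(\theta)$ is integrable under $s$ too.

We may therefore take the expectation under $s$ of the transparency relation at $\theta$. Since $E_s\nabla\Lambda_Y(s)=\tau(s)$, this gives

$$E_s[\nabla\Lambda_Y(s)-\nabla\Lambda_Y(\theta)]=\varepsilon_jD_j(\theta)\{\tau(s)-\tau(\theta)\},\qquad |s|,|\theta|<a. \tag{5.4}$$

*Step 2: linearization.* Let $N(\theta)=E[e^{\theta\cdot Z}\mid Y]$, so that $\Lambda_Y(\theta)=\theta\cdot W+\ln N(\theta)$. The left side of (5.4), multiplied by $e^{\kappa(s)}/\varepsilon_j$, is

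$$\varepsilon_j^{-1}E\Big[e^{s\cdot W}Z\Big(e^{s\cdot Z}-\frac{N(s)}{N(\theta)}e^{\theta\cdot Z}\Big)\Big].$$

We claim that this differs by $o(1)$ from

$$H_j(s,\theta)=\varepsilon_j^{-1}E[e^{s\cdot W}Z(e^{s\cdot Z}-e^{\theta\cdot Z})].$$

Let $\tilde P_j$ be the probability with density $|Z|^2/\varepsilon_j$, and $\tilde E_j$ its expectation. Put $R=E[e^{a|Z|}\mid Y]$. Both $N(s)$ and $N(\theta)$ lie in $[1,R]$, so $|N(s)/N(\theta)-1|\le R-1$. Since $E[Z\mid Y]=0$,

$$|E[Ze^{\theta\cdot Z}\mid Y]|\le aE[|Z|^2e^{a|Z|}\mid Y].$$

By the Cauchy–Schwarz inequality and Lemma 5.1, the difference in question is thus at most

$$a\tilde E_j[e^{a(|W|+|Z|)}(R-1)]\le c\{\tilde E_j(R-1)^2\}^{1/2}. \tag{5.5}$$

Put $R_4=E[e^{4a|Z|}\mid Y]\ge R^4$. Given $Y$, increasing functions of $|Z|$ are nonnegatively correlated. Hence

$$\tilde E_jR_4=\varepsilon_j^{-1}E[VR_4]\le\varepsilon_j^{-1}E[|Z|^2e^{4a|Z|}]\le c .$$

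Also $R-1\le aE[|Z|e^{a|Z|}\mid Y]\le aV^{1/2}R_4^{1/4}$. Condition (5.1) says that $V\to0$ in $\tilde P_j$-probability. So $R-1\to0$ in $\tilde P_j$-probability, and its fourth moments are bounded. Therefore (5.5) tends to zero, and

$$H_j(s,\theta)=e^{\kappa(s)}D_j(\theta)\{\tau(s)-\tau(\theta)\}+o(1). \tag{5.6}$$

*Step 3: passage to the limit.* Define the nonnegative definite measures

$$Q_j(dw,dz)=\varepsilon_j^{-1}E[ZZ^T;\,W\in dw,\ Z\in dz].$$

Their traces are probability measures. By Lemma 5.1 a subsequence converges weakly to a measure $Q$ whose trace is also a probability measure. Along it, the transforms $\hat Q_j(s,\theta)=\int e^{s\cdot w+\theta\cdot z}dQ_j$ converge locally uniformly to $\hat Q(s,\theta)$ for $|s|,|\theta|<a$. Since $H_j(s,s)=0$ and $\partial_\theta H_j=-\hat Q_j$, the $H_j$ converge to a smooth $H$ with $\partial_\theta H=-\hat Q$.

The map $\tau$ is open, so we can choose $s_0,\dots,s_p$ in the ball $|s|<a$ with the points $\tau(s_i)$ affinely independent. By (5.6),

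$$D_j(\theta)\{\tau(s_i)-\tau(s_0)\}\to e^{-\kappa(s_i)}H(s_i,\theta)-e^{-\kappa(s_0)}H(s_0,\theta).$$

Thus $D_j$ converges pointwise to a smooth $D$. Write $B(x,\theta)$ for the right side of (5.3), which is affine in $x$. Passing to the limit in (5.6) and then differentiating in $\theta$ gives

$$\hat Q(s,\theta)=e^{\kappa(s)}B(\tau(s),\theta)=\int e^{s\cdot w}B(w,\theta)\,\mu(dw). \tag{5.7}$$

Let $\Gamma_x$ be the affine function of $x$ which equals $e^{-\kappa(s_i)}\int e^{s_i\cdot w}Q(dw,\cdot)$ at $x=\tau(s_i)$. By (5.7), equation (5.3) holds at these points, and hence for all $x$. Uniqueness of Laplace transforms in (5.7) then gives

$$Q(dw,dz)=\mu(dw)\,\Gamma_w(dz). \tag{5.8}$$

*Step 4: the three properties.* For each Borel set $O$, (5.8) shows that $\Gamma_w(O)$ is nonnegative definite for $\mu$-almost all $w$. As it is affine in $w$, (a) follows.

The $z$-marginal of $Q$ is $\Gamma_{\tau_0}$. The relation $Q_j=zz^T|z|^{-2}\operatorname{tr}Q_j$ passes to the weak limit on $\{z\ne0\}$. Together with (5.3) at $x=\tau_0$ and $\theta=0$, this gives (b).

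Every $Q_j$, and hence $Q$, is carried by the closed set $\{w+z\in\mathcal T\}$. Suppose that $z_0$ is in the support of $\gamma_{\tau_0}$, that $w_0\in\mathcal T$, and that $w_0+z_0\notin\mathcal T$. Choose open sets $O\ni w_0$ and $O'\ni z_0$ with $O+O'$ disjoint from $\mathcal T$. Then $\int_O\gamma_w(O')\mu(dw)=0$.

The affine function $w\mapsto\gamma_w(O')$ is nonnegative on $\mathcal T$ and positive at $\tau_0$. Since $\mu$ charges no hyperplane, it is positive $\mu$-almost everywhere. This contradicts $\mu(O)>0$, and proves (c) for $x=\tau_0$.

Finally, $\tau_0$ is interior to the convex hull of $\mathcal T$. An affine function which is nonnegative on that hull and zero at $\tau_0$ vanishes identically. So by (a), every $\Gamma_x$ vanishes on the null sets of $\gamma_{\tau_0}$. □

PROOF OF THEOREM 5.1. *Sufficiency.* If $\mu$ is infinitely divisible, use the $(1,t)$ splitting kernels with $t\uparrow1$. By Lemma 3.2 they are transparent on $\Theta$, and $V$ is the constant $(1-t)\operatorname{tr}I(0)$.

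If $T=(\xi,\xi^2)$ with $\xi$ normal, use the kernel $Y=\xi+hU$ of BL, with $U$ standard normal. It is transparent because the smoothed scores span the centered quadratics in $Y$, and conditioning on $\xi$ maps these onto the centered quadratics in $\xi$. Given $Y$, the variable $\xi$ is normal with mean $w(Y)$ and a constant variance $v\sim h^2$. Hence $V=v+4w(Y)^2v+2v^2$, and $EV^2=O(h^4)=o(EV)$.

*Necessity.* The hypotheses and conclusions are unchanged by invertible affine maps of $T$. In each of the four cases below we make such a change first, if needed, and then apply Lemma 5.2. Cases 1–3 prove (i), Case 1 proves (ii), and Case 4 proves (iii).

*Case 1: the convex hull of $\mathcal T$ is $\mathbb R^p$, and either $p=1$ or $T$ does not split.* Arrange that $I(0)=I_p$. A nonnegative affine function on $\mathbb R^p$ is constant, so by (a), $\Gamma_x=\Gamma$ does not depend on $x$. Then (5.3) shows that $D$ is constant and

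$$D\,\nabla^2\kappa(\theta)=\int e^{\theta\cdot z}\Gamma(dz).$$

By (b), $D$ is symmetric with trace one. The right side is symmetric, so $D$ commutes with $\nabla^2\kappa(\theta)$ for all $\theta$ near $0$. If $D$ had two distinct eigenvalues, $\nabla^2\kappa$ would be block diagonal in an eigenbasis of $D$. Then $\kappa$ would be a sum of functions of two groups of coordinates, and $T$ would split. Hence $D=I_p/p$.

Integrating twice and using (b), we find that near $0$

$$\kappa(\theta)=\theta\cdot\tau_0+\frac p2\theta^T\Gamma(\{0\})\theta+p\int_{z\ne0}\frac{e^{\theta\cdot z}-1-\theta\cdot z}{|z|^2}\,\gamma_{\tau_0}(dz).$$

This is a Lévy–Khintchine representation, so $\mu$ is infinitely divisible.

*Case 2: $p=1$ and $\mathcal T$ is bounded on exactly one side.* Arrange that its convex hull is $[0,\infty)$. By (a) and (c), $\Gamma_x=\Gamma^0+x\Gamma^1$ for nonnegative measures $\Gamma^0,\Gamma^1$ on $[0,\infty)$. With $\hat\Gamma^i(\theta)=\int e^{\theta z}\Gamma^i(dz)$, equation (5.3) reads

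$$D'=-\hat\Gamma^1,\qquad (D\tau)'=\hat\Gamma^0, \tag{5.9}$$

and $D(0)>0$ by (b). Extend $D$ to all $\theta<0$ by $D(\theta)=D(0)+\int_\theta^0\hat\Gamma^1$. By analyticity, (5.9) holds for all $\theta<0$.

We use three facts from Feller ((1971), Sections XIII.4 and XIII.7). Products of completely monotone functions are completely monotone. The reciprocal of a positive function with completely monotone derivative is completely monotone. A law on $[0,\infty)$ with Laplace transform $e^{-\psi(\lambda)}$ is infinitely divisible if $\psi'$ is completely monotone.

As a function of $\lambda>0$, $D(-\lambda)$ is positive and has the completely monotone derivative $\hat\Gamma^1(-\lambda)$. So $1/D(-\lambda)$ is completely monotone. The function $D(-\lambda)\tau(-\lambda)$ is positive and has derivative $-\hat\Gamma^0(-\lambda)$, so it too is completely monotone. Hence their product $\tau(-\lambda)$ is completely monotone. This is $\psi'(\lambda)$ for $\psi(\lambda)=-\kappa(-\lambda)$, so $\mu$ is infinitely divisible.

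*Case 3: $p=1$ and $\mathcal T$ is bounded.* By (c), $\Gamma_x$ is a mass $c_0+c_1x$ at the origin, for real numbers $c_0,c_1$. Then (5.3) gives

$$(D(0)-c_1\theta)\,\tau(\theta)=c_0\theta+D(0)\tau_0,\qquad D(0)>0 .$$

By analyticity this holds on $\Theta=\mathbb R$. If $c_1=0$, then $\tau$ is affine. If $c_1\ne0$, the right side must vanish at $\theta=D(0)/c_1$, so $\tau$ is constant. Both are impossible, since $\tau$ is bounded and strictly increasing. So this case cannot occur.

*Case 4: the setting of* (iii). By (c), $\Gamma_x$ is a mass $B(x)$ at the origin. The matrix $B(x)$ is affine in $x$ and nonnegative definite on $\mathcal T$, and $\operatorname{tr}B(\tau_0)=1$. Integrate (5.3) from $0$ to $\theta$, and then put $x=\tau(\theta)$. This gives $B(\tau(\theta))\theta=D(0)(\tau(\theta)-\tau_0)$. Equivalently,

$$\int B(x)\nabla f(x)\,\mu(dx)=\int D(0)(x-\tau_0)f(x)\,\mu(dx) \tag{5.10}$$

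for $f(x)=e^{\theta\cdot x}$. By analytic continuation to imaginary $\theta$ and Fourier inversion, (5.10) holds for all smooth $f$ with compact support.

Take $f=f_1f_2$, where $f_1$ vanishes on $\mathcal T$ and $f_2$ is arbitrary. It follows that $B\nabla f_1=0$ on $\mathcal T$. So $B(x)$ annihilates every vector normal to $\mathcal T$ at $x$. In a local analytic parametrization $\phi$ of the curve we therefore have

$$B(\phi(\xi))=\alpha(\xi)\,\phi'(\xi)\phi'(\xi)^T \tag{5.11}$$

with $\alpha$ analytic. No arc of $\mathcal T$ lies in a hyperplane, since otherwise the whole connected analytic curve would. In particular $\operatorname{tr}B$ does not vanish on an arc, so $\alpha\not\equiv0$. For the same reason $\phi_1',\dots,\phi_p'$ are linearly independent.

Their span has a basis $e_1,\dots,e_p$ with strictly increasing orders of vanishing at a given point. The $2p-1$ products

$$e_1e_1,\ e_1e_2,\ \dots,\ e_1e_p,\ e_2e_p,\ \dots,\ e_pe_p$$

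have distinct orders of vanishing, so they are linearly independent. By (5.11), after multiplication by $\alpha$ they lie in the span of $1,\phi_1,\dots,\phi_p$. Hence $2p-1\le p+1$, and $p=2$.

The matrix $B(\tau_0)=\int B\,d\mu$ is positive definite, because by (5.11) a null vector of it would be orthogonal to $\phi'$ along an arc. So $\Phi=\det B$ is a nonzero polynomial of degree at most two which vanishes on $\mathcal T$. As $\mathcal T$ contains no line segment, $\{\Phi=0\}$ is an ellipse, a hyperbola or a parabola.

The components of $B\nabla\Phi$ have degree at most two and vanish on $\mathcal T$. Hence $B\nabla\Phi=\Phi v$ for a constant vector $v$. An ellipse or hyperbola has a center, at which $\nabla\Phi=0$ and $\Phi\ne0$. In that case $v=0$, so $B$ is singular at every other point, contrary to $\Phi\not\equiv0$. The curve therefore lies on a parabola, and we may suppose from the start that $T=(\xi,\xi^2)$.

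By (5.11), both $\alpha(\xi)$ and $\xi^2\alpha(\xi)$ are now polynomials of degree at most two. So $\alpha$ is a positive constant. The first coordinate of (5.10), for exponentials in $\xi$ alone and then for test functions by Fourier inversion, reads

$$\alpha Ef'(\xi)=E[P(\xi)f(\xi)],$$

where $P$ is a polynomial of degree at most two. Thus $\xi$ has a density on $\mathbb R$ proportional to $\exp(-\int P/\alpha)$. This function is integrable only if $P$ is linear with positive slope. So $\xi$ is normal. □

COROLLARY 5.1. *Consider the two-parameter gamma, beta, inverse Gaussian or von Mises family, or a continuous one-parameter family which is not infinitely divisible. Fix a sequence of kernels of vanishing bandwidth and a neighborhood of $0$. For all large $j$, the variance* (3.1) *fails to attain the information bound at some point of that neighborhood.*

PROOF. In the four named families $\mathcal T$ is traced by $(x,\ln x)$, $(\ln x,\ln(1-x))$, $(x,1/x)$ and $(\cos x,\sin x)$, respectively. These curves satisfy the hypotheses of (iii), and none is a parabola. Vanishing bandwidth is inherited by subsequences. Now apply Theorem 5.1 and Lemma 3.1. □

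## 6. Asymptotic properties

We now show that splitting kernels make all admissible *MDE*s efficient. This includes families excluded by Corollary 5.1, such as those of Examples 4 and 5. In this section the true parameter is $\theta_0\in\Theta$, the kernel is a fixed $(b,t)$ splitting kernel satisfying (B), and the disparity is admissible. The use of squared Hellinger residuals to control the remainder comes from Simpson (1987) and Lindsay (1994).

LEMMA 6.1. *Let $\chi(\delta)=(\sqrt{1+\delta}-1)^2$ and $1<r<2$. For all $\delta\ge-1$,*

$$\chi(\delta)\le|\delta|^r,\qquad |A(\delta)-\delta|\le c\,\chi(\delta),\qquad c^{-1}\chi(\delta)\le G(\delta)\le c|\delta|^r .$$

PROOF. The first two bounds follow from $\chi(\delta)\le\min(\delta^2,|\delta|)\le6\chi(\delta)$. By the definition of $A$,

$$G(\delta)=(1+\delta)\int_0^\delta A(v)(1+v)^{-2}dv .$$

So $G(\delta)\sim\delta^2/2$ at zero and $G(\delta)=O(\delta\ln\delta)$ at infinity, which gives the upper bound. Convexity and the behavior at zero give $G(\delta)\ge c^{-1}\min(\delta^2,|\delta|)$. □

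LEMMA 6.2. *Let $1<r<2$ and $R_n=\int(1+|y|)\,|\delta_{\theta_0}(y)|^r\,m^*_{\theta_0}(y)\,\nu(dy)$. Then $E_{\theta_0}R_n=O(n^{1-r})$.*

PROOF. We drop the subscript $\theta_0$. Let $L(s,y)$ be the ratio (3.2). It is the density of the joint law of $(S,Y)$ with respect to the product of the marginal laws. In particular $EL(S,y)=1$ for $\nu$-almost every $y$.

The residual $\delta(y)$ is the U-statistic with kernel $L(\sum_{i\le b}T(x_i),y)-1$. As in Hoeffding (1963), it is the average, over permutations of the sample, of means of $N=\lfloor n/b\rfloor$ independent terms. The inequality of von Bahr and Esseen (1965) states that $E|\sum\zeta_i|^r\le2\sum E|\zeta_i|^r$ for independent centered $\zeta_i$ and $1\le r\le2$. With Jensen's inequality it gives

$$E|\delta(y)|^r\le2N^{1-r}\{EL(S,y)^r+1\}.$$

It therefore suffices to show that $E[(1+|Y|)L(S,Y)^{r-1}]$ is finite under the joint law.

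By (B), $L(s,y)\le c/\pi(s)$. Let $\varphi(s)=(1+|s|)^{-p-1}$. Hölder's inequality gives

$$E\big[(1+|Y|)\pi(S)^{1-r}\big]\le\Big\{E\frac{\varphi(S)}{\pi(S)}\Big\}^{r-1}\Big\{E\Big[\big((1+|Y|)\varphi(S)^{1-r}\big)^{1/(2-r)}\Big]\Big\}^{2-r}.$$

The first expectation on the right is at most $\int\varphi(s)ds<\infty$. The second is finite because $Y$ and $S$ have moments of all orders. □

LEMMA 6.3. *Fix a closed ball about $\theta_0$ contained in $\Theta$. Almost surely $\rho$ is finite and differentiable on this ball, and there*

$$|\nabla\rho(\theta)+t\{\bar T-\tau(\theta)\}|\le c\,(R_n+|\theta-\theta_0|^2).$$

*The constant $c$ is nonrandom and does not depend on $n$.*

PROOF. By Lemma 6.1, $\rho(\theta_0)\le cR_n<\infty$. The gradient of $G(\delta_\theta)m^*_\theta$ is $-A(\delta_\theta)\,m^*_\theta\,(y-t\tau(\theta))$. Its norm is at most $c(f^*+m^*_\theta)(1+|y|)$, which almost surely has an integrable envelope on each compact subset of $\Theta$. So we may differentiate under the integral. By Lemma 3.2,

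$$-\nabla\rho(\theta)=t\{\bar T-\tau(\theta)\}+\int\{A(\delta_\theta)-\delta_\theta\}(y-t\tau(\theta))\,m^*_\theta\,d\nu .$$

By Lemma 6.1, the norm of the last integral is at most $c\int(1+|y|)(\sqrt{f^*}-\sqrt{m^*_\theta})^2d\nu$. This is at most

$$2c\int(1+|y|)\big(\sqrt{f^*}-\sqrt{m^*_{\theta_0}}\big)^2d\nu+2c\int(1+|y|)\big(\sqrt{m^*_\theta}-\sqrt{m^*_{\theta_0}}\big)^2d\nu .$$

The first integral is at most $R_n$. For the second, note that $\nabla\sqrt{m^*_\theta}=\frac12(y-t\tau(\theta))\sqrt{m^*_\theta}$, and that the third absolute moments of $\mu^t_\theta$ are bounded on the ball. So that integral is at most $c|\theta-\theta_0|^2$. □

DEFINITION. A subfamily $\theta=\theta(\beta)$, $\beta\in\Omega\subset\mathbb R^q$, is *smooth and identifiable at* an interior point $\beta_0$ of $\Omega$ if the following hold. The map $\theta(\cdot)$ is twice continuously differentiable near $\beta_0$, its Jacobian $\dot\theta$ at $\beta_0$ has rank $q$, and $\theta(\beta_j)\to\theta(\beta_0)$ implies $\beta_j\to\beta_0$.

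The full family has this property at every point. The Fisher information of the subfamily is $\mathcal I=\dot\theta^TI(\theta_0)\dot\theta$, where $\theta_0=\theta(\beta_0)$.

THEOREM 6.1. *Let the subfamily be smooth and identifiable at the true value $\beta_0$. Let the splitting kernel be fixed and satisfy* (B), *and let the disparity be admissible. With probability tending to one, $\rho(\theta(\beta))$ attains its global minimum over $\Omega$, and the MLE $\hat\beta_n$ exists. Every measurable choice $\beta_n$ of global minimizer satisfies*

$$\beta_n-\hat\beta_n=O_p(n^{-1+\epsilon})\qquad\text{for every }\epsilon>0,$$

*and $n^{1/2}(\beta_n-\beta_0)$ converges in distribution to $N(0,\mathcal I^{-1})$.*

PROOF. Fix $r\in(3/2,2)$. Let $\beta$ be any point with $\rho(\theta(\beta))\le\rho(\theta_0)$. By Lemma 6.1, both $m^*_{\theta(\beta)}$ and $m^*_{\theta_0}$ are within squared Hellinger distance $cR_n$ of $f^*$. The triangle inequality and (3.3) give

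$$1-e^{-t\Delta(\theta_0,\theta(\beta))}\le cR_n .$$

Now $R_n\to0$ in probability. By the remark after (3.3) and identifiability, all such $\beta$ lie in any prescribed ball about $\beta_0$ with probability tending to one. The disparity is continuous on a small closed ball. So with probability tending to one the global minimum is attained, and every minimizer is an interior stationary point. Moreover $d_n=\beta_n-\beta_0\to0$ in probability.

Let $U_n=\bar T-\tau(\theta_0)=O_p(n^{-1/2})$. By Lemma 6.3 and Taylor's formula, the stationarity equation is

$$0=\{\dot\theta+O(|d_n|)\}^T\{U_n-I(\theta_0)\dot\theta\,d_n+O(R_n+|d_n|^2)\}.$$

Hence

$$\mathcal I\,d_n=\dot\theta^TU_n+O(R_n+|d_n||U_n|+|d_n|^2).$$

By Lemma 6.2, $R_n=O_p(n^{1-r})=o_p(n^{-1/2})$. It follows first that $d_n=O_p(n^{-1/2})$, and then that

$$\beta_n-\beta_0=\mathcal I^{-1}\dot\theta^TU_n+O_p(n^{1-r}). \tag{6.1}$$

The central limit theorem gives the limit law.

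The likelihood disparity is admissible, and by Lemma 3.2 its minimizers are exactly the *MLE*s. So the *MLE* exists with probability tending to one and also satisfies (6.1). Subtract the two expansions and take $r$ close to $2$. □

COROLLARY 6.1. *Under the conditions of Theorem* 6.1, *the statistic $(2n/t)\{\rho(\theta_0)-\rho(\theta(\beta_n))\}$ converges in distribution to $\chi^2_q$.*

PROOF. Let $\theta_n=\theta(\beta_n)$ and $r\in(3/2,2)$. Integrating Lemma 6.3 along the segment from $\theta_0$ to $\theta_n$ gives

$$\rho(\theta_0)-\rho(\theta_n)=t\{(\theta_n-\theta_0)\cdot\bar T-\kappa(\theta_n)+\kappa(\theta_0)\}+o_p(n^{-1}).$$

By (6.1) and Taylor's formula, the statistic equals $nU_n^T\dot\theta\,\mathcal I^{-1}\dot\theta^TU_n+o_p(1)$. □

## 7. Some further issues

### 7.1 *Invariance*

Suppose that a transformation of the sample space maps the model onto itself and replaces $T$ by $PT+v$, with $P$ an invertible matrix. It replaces $(S,Y)$ by $(PS+bv,PY+tv)$, so it commutes with the splitting kernel. Disparities are unchanged by a one-to-one transformation of $Y$. Hence the set of minimizers is almost surely equivariant. In the multivariate normal model this gives affine equivariance, without the auxiliary scale estimate used in Subsection 7.1 of BL.

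### 7.2 *Numerical considerations*

It is not necessary to use all $\binom nb$ blocks. The proof of Lemma 6.2 applies directly to the average over $\lfloor n/b\rfloor$ disjoint blocks. Discarding fewer than $b$ observations changes $\bar T$ by $O_p(n^{-1})$. Theorem 6.1 therefore also holds for this estimator, which needs only $\lfloor n/b\rfloor$ kernel terms.

### 7.3 *Scope of the results*

The limit theory above concerns the model. We have not extended the part of BL's Theorem 6.1 which treats a true distribution outside it.

Theorem 5.1 is about kernels of vanishing bandwidth, and does not exclude an isolated transparent kernel. For example, if $\mu$ is a convolution square, the $(1,1/2)$ splitting kernel is transparent whether or not $\mu$ is infinitely divisible.

In the infinitely divisible case the splitting kernels always make the $MLE^*$ efficient. They have densities when $\mu^{1-t}$ is absolutely continuous, and our proof for the other *MDE*s needs (B). For a gamma scale family with known shape $\alpha$, for instance, (B) requires $(b-t)\alpha\ge1$.

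The classification is not complete for multiparameter families with other supports, and models which are not exponential are not treated here.
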